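\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Beating the Shapley--Folkman Bound\\ for Convex Flows with Fixed Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convex network flow problem in which each edge charges a fixed fee for carrying flow. On a network with $n$ nodes and $m$ edges, rounding the convex relaxation with the Shapley--Folkman lemma can multiply the fees by a factor of order $n$. We show that, when edges join two nodes and the network utility is separable, this factor can be reduced to $n^{1/2+\eps}$ in polynomial time, and to $\sqrt n$ in time $m^{O(\log\log n)}$. If the optimal flow pays only $k$ fees, the factor is also at most $k^{1+\eps}$. These bounds omit factors logarithmic in $m$ and in the ratio of utility to fees. The edges may have arbitrary concave gains and utilities, and the guarantee matches the utility with factor one. The proof builds a hierarchy of aggregate edges and rounds it while preserving net flows exactly. We also show that the exponent of $k$ is optimal under the dense versus random conjecture, and that, for a nonseparable utility given by an oracle, the Shapley--Folkman factor is optimal up to a logarithm.
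\end{abstract}

\section{Introduction}
Many networks charge for the mere use of an edge. A trader who routes an order through decentralized exchanges pays a gas fee for each market touched, and a grid operator pays for a transmission line however little power it carries. In both examples, what leaves an edge is a concave function of what enters it. The convex flow problem of Diamandis, Angeris, and Edelman~\cite{DAE24} models such edges, and Diamandis and Angeris~\cite{DA24} added fixed fees to it. They proved that the resulting problem is NP-hard and, when the edge utilities vanish, rounded its convex relaxation at a loss of at most $n+1$ fees, where $n$ is the number of nodes. Their argument uses the Shapley--Folkman lemma, in the tradition of~\cite{AE76,UB16}. They then asked which algorithm is best for this problem.

Their bound is strong when the optimal flow pays many more than $n$ fees. A trade, however, may touch a handful of markets in a network of thousands of assets, and then the bound allows a flow that pays $n$ times more than necessary. Recent work on routing with gas fees bounds the loss of a relaxation~\cite{ELS26} or treats the problem as a mixed-integer program~\cite{XM26}. Even for lossless linear edges, the general published guarantees we know of are linear in the demand~\cite{Kru99} or in the size of a cut~\cite{CFLP00}. (See~\cite{CCKK10,HKKN11} for discussion and special cases.) That lossless problem is hard to approximate within $2^{\log^{1-\eps}n}$ unless NP has quasipolynomial algorithms~\cite{EKS05}, so a polylogarithmic factor should not be expected.

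In this paper, we reduce the factor from $n$ to nearly $\sqrt n$ for all networks of two-node edges with a separable network utility. Gains and edge utilities are the main obstacle. With them, there is no conserved quantity to decompose into paths, flows cannot be assumed acyclic, and the value of a flow can be a tiny difference of large terms, which any error in flow conservation would destroy. We therefore work only with operations that are exact: splitting edges, merging them, and sampling sparse combinations with a prescribed net flow.

Several ingredients come from earlier work. The flow cone, the aggregate edge, and the convex hull of an edge with a fee are from~\cite{DA24}. The structure of circuits in matrices with two nonzeros per column is classical~\cite{Sho81,AMO93}. Cutting long paths at randomly sampled nodes goes back at least to~\cite{UY91}, and hierarchies of bounded depth are standard for directed Steiner problems~\cite{Cha99}. Our top-down rounding is in the spirit of~\cite{GKR00}, and its exponential moment bound follows an idea used in~\cite{Guo22}. The main new step is to show that the hierarchy represents every flow that pays $K$ fees, exactly, at a price of only $K^{1+\eps}$ times those fees, up to logarithmic factors.

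\paragraph{Outline.}
Section~\ref{sec:problem} defines the problem and states the main result. Section~\ref{sec:calculus} gives rules for splitting and recombining flows on two-node edges. In section~\ref{sec:hierarchy}, we use these rules to approximate flows that pay few fees, and in section~\ref{sec:algorithm} we deduce the main result. Section~\ref{sec:lower} contains the lower bounds.

\section{Problem set up}\label{sec:problem}

\subsection{Problem definition}
The network flow problem with fees~\cite[\S5]{DA24} is
\begin{equation}\label{eq:main}
\begin{aligned}
&\text{maximize} && \textstyle U(y)+\sum_i V_i(x_i)-\sum_{i:\,x_i\ne0}q_i\\
&\text{subject to} && \textstyle y=\sum_i A_ix_i,\qquad x_i\in T_i\ \text{ for all } i.
\end{aligned}
\end{equation}
Edge $i$ has a set of allowable flows $T_i\subseteq\reals^{n_i}$, a utility $V_i$, and a fee $q_i\ge0$. The selector matrix $A_i$ maps its local indices to the $n\ge2$ nodes. We call $U(y)+\sum_iV_i(x_i)$ the \emph{utility} of a flow and the last sum its \emph{fee}. An edge is \emph{paid} if $q_i>0$ and \emph{free} otherwise.

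We say that the network is a \emph{two-node network} if $n_i\le2$ for all $i$ and $U(y)=\sum_jU_j(y_j)$. We assume that each $T_i$ is compact, convex, and contains zero, and that $V_i$ is concave and continuous on $T_i$. Each $U_j$ is concave and continuous on a closed interval containing zero, and is $-\infty$ elsewhere. We normalize $V_i(0)=U_j(0)=0$. No monotonicity is needed. (When the utilities are nondecreasing, the downward closure of a compact set, as used in~\cite{DA24}, may be replaced by the set itself.)

\paragraph{Examples.}
Two-node networks include routing through two-asset market makers with gas fees, which is the setting of the experiments in~\cite{DA24}. They also include the design of power networks with convex line losses, and generalized flows with both fixed and convex costs. An edge may have any sign pattern; for instance, it may deliver flow to both of its nodes.

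\paragraph{Circulation form.}
It is convenient to treat utility as one more coordinate. For $z\in\reals^n\times\reals$, write $\partial z\in\reals^n$ for its \emph{net flow} and $t(z)$ for its last entry, and let $e_t=(0,1)$. Edge $i$ becomes the set
\[
C_i=\{(A_ix,t)\mid x\in T_i,\ \textstyle\min_{T_i}V_i\le t\le V_i(x)\}.
\]
Since $y$ is bounded, each $U_j$ similarly becomes a free one-node edge, which removes $y_j$ from node $j$ and earns $U_j(y_j)$. We let $m\ge n$ be the number of edges after this step.

From now on, an edge is any compact convex set $C_i\subseteq\reals^n\times\reals$ that contains zero and whose net flows are supported on two distinct nodes, its \emph{ends}. (A one-node edge gets an arbitrary second end.) A \emph{circulation} is a choice of $z_i\in C_i$ with $\sum_i\partial z_i=0$, and its utility is $\sum_it(z_i)$. For a set $S$ of paid edges, let $W(S)\ge0$ be the largest utility of a circulation that uses only $S$ and the free edges. Problem~\eqref{eq:main} is then to maximize $W(S)-q(S)$, where $q(S)=\sum_{i\in S}q_i$.

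\subsection{Main result}
We write $W_{\max}$ for the value of $W$ with all edges available and $q_{\min}$ for the least positive fee. The notation $\tilde O$ hides factors polynomial in $\log m$ and $\log(2/\eps)$, and logarithms are natural.

\paragraph{Theorem 1.}
\emph{For $0<\eps\le1$, there is a randomized algorithm which, given a two-node network, returns a feasible flow with the following property. For every feasible flow with utility $G\ge0$ and fee $B>0$, the returned flow has objective value at least
\[
G-\alpha B,\qquad
\alpha=\tilde O\left(\min\left\{n^{1/2+\eps}\Lambda^{1/2},\ k^{1+\eps}\Lambda\right\}\right),
\]
where $k$ is the number of paid edges used by that flow and $\Lambda=\log(2+G/B)$. Moreover, $\alpha\le2n+1$. The guarantee always holds, and the expected running time is polynomial in $m^{\log(2/\eps)}$ and $\log(2+W_{\max}/q_{\min})$.}

\medskip
Taking $\eps=1/\log_2 n$ gives $\alpha=\tilde O(\sqrt{n\Lambda})$ with $m^{O(\log\log n)}$ dependence on $m$. The returned flow is also at least as good as every flow with $B=0$.

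\paragraph{Model of computation.}
We assume that a convex program built from linear constraints and the flow cones $\{(z,\ell)\mid \ell\ge0,\ z\in\ell C_i\}$ can be solved exactly in time polynomial in its size. The relaxation in~\cite{DA24} is a program of this type. If the $C_i$ are rational polytopes, these are linear programs, and the running time bound holds in the usual bit model, with polynomial dependence on the input length.

\paragraph{Example.}
Rounding the relaxation really does lose a factor of order $n$. Suppose nodes $1,\dots,n-1$ each want one unit of flow and value it highly. Each has a private source of capacity $n$. Node $n$ has a source of capacity $n-1$ and free lossless edges to all other nodes. Every source has fee one. The relaxation pays $1/n$ per unit at a private source and $1/(n-1)$ at the shared one, so it uses only private sources. Its rounding pays $n-1$, while the optimum pays $1$.

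\paragraph{Meeting a demand.}
The theorem also applies to minimizing fees. Suppose the nodes have given supplies, and some set of edges with fee $B$ can deliver $F$ units to a sink through edges with concave gains. Fix $0<\eta<1$, guess $\hat B\in[B,2B)$, and let the only utility be $\mu\min\{y_{\rm sink},F\}$, where $\mu F=(2n+1)\hat B/\eta$. No flow has utility above $\mu F$. The returned flow therefore has fee at most $\alpha B$ and falls short of the demand by at most $\alpha B/\mu\le\eta F$. In other words, we deliver $(1-\eta)F$ for a fee of
\[
\tilde O\left(n^{1/2+\eps}\sqrt{\log(2/\eta)}\right)B,
\]
whatever the gains and capacities are.

\section{A calculus of two-node flows}\label{sec:calculus}
We will add together many flows that share edges, so we need to record how much of each edge a flow uses.

\paragraph{Loaded flows.}
A \emph{loaded flow} is a triple $f=(z,\ell,c)$, with \emph{loads} $\ell\in\reals_+^m$, edge flows $z_i\in\ell_iC_i$, and \emph{rent} $c\ge0$. Its net flow is $\partial f=\sum_i\partial z_i$ and its utility is $t(f)=\sum_it(z_i)$. We write $\ell(f)$ and $c(f)$ for its loads and rent, and $e_c=(0,0,1)$ for one unit of rent. The rent is an accounting device whose role appears in section~\ref{sec:hierarchy}.

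Loaded flows form a closed convex cone, and all the quantities above are linear on it. Since $0\in C_i$, if $\partial f=0$ and all loads are at most $\kappa$, then $z/\kappa$ is a circulation with utility $t(f)/\kappa$.

\paragraph{Combinations.}
A \emph{link} is a loaded flow whose net flow has at most two nonzero entries. A \emph{combination} is a finite list of \emph{terms} $(\sigma_a,g_a)$, each a weight $\sigma_a>0$ and a link $g_a$. Its \emph{sum} is $\sum_a\sigma_ag_a$ and its \emph{mass} is $\sum_a\sigma_a$. It is \emph{balanced outside} a set of nodes $X$ if the net flow of its sum is supported on $X$. To \emph{decompose} a combination is to divide each weight among several new combinations. This preserves the total sum and the total mass.

\subsection{Circuits}\label{sec:circuits}
A \emph{circuit} of a matrix $M$ is a minimal linearly dependent set of columns. We use the following standard fact. Any $\sigma\ge0$ with $M\sigma=0$ is a sum of nonnegative vectors in the nullspace of $M$, each supported on a circuit. The number of summands is at most the number of nonzero entries of $\sigma$, and they can be found in polynomial time.

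\paragraph{Counting.}
Suppose each column of $M$ has at most two nonzero entries, and let $Q$ be a circuit. Its \emph{incidence graph} joins each column of $Q$ to the rows in which that column is nonzero. Let $R$ be the set of these rows. By minimality, the graph is connected, every row in $R$ has degree at least two, and $|Q|-1\le|R|$. Counting the edges of the graph from both sides gives
\begin{equation}\label{eq:count}
\sum_{v\in R}(\deg v-2)+\sum_{a\in Q}(2-\deg a)=2|Q|-2|R|\le2.
\end{equation}
Every summand on the left is nonnegative. We draw two consequences.

\paragraph{Splitting.}
\emph{A combination that is balanced outside $X$ decomposes into combinations, each of which is balanced outside a subset of $X$ with at most two nodes.}

To see this, let $M$ have columns $\partial g_a$, with the rows in $X$ deleted, and decompose the weights into circuits. Each nonzero entry that was deleted from a column of a circuit contributes one to the second sum in~\eqref{eq:count}. The links of the circuit therefore touch at most two nodes of $X$.

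\paragraph{Threads.}
Let $Z$ be the set of rows of degree at least three in a circuit. If there are none, let $Z$ be any single row of $R$, or the empty set if $R$ is empty. By~\eqref{eq:count},
\begin{equation}\label{eq:special}
|Z|\le2,\qquad \sum_{v\in Z}\deg v\le6.
\end{equation}
Deleting $Z$ leaves a graph of maximum degree two. It has no cycle, since a cycle would be a connected component of the incidence graph that misses $Z$. It is therefore a disjoint union of paths, which we call the \emph{threads} of the circuit. Each thread begins and ends with a column, and the rows along it are its \emph{interior nodes}.

\subsection{Short combinations}\label{sec:short}
A bound on the number of terms in a combination is not a convex constraint. For links, it has a convex relaxation that loses only a factor of three.

Let $\cA$ be a finite family of compact convex sets of links. Each set contains zero and has two distinct ends, on which all its net flows are supported. A combination is \emph{from} $\cA$ if each of its links belongs to one of these sets.

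\paragraph{Lemma 2.}
\emph{Let $h$ be a positive integer and let $Y$ be a set of at most two nodes. There is a convex cone $\cL(\cA,h,Y)$ of pairs $(f,\sigma)$ with the following properties.
\begin{enumerate}
\item It contains the sum and mass of every combination from $\cA$ that is balanced outside $Y$ and has at most $h$ terms.
\item Each of its points is the total sum and total mass of polynomially many combinations from $\cA$, each balanced outside $Y$ and having at most $3h$ terms.
\end{enumerate}
The cone is the linear image of a set described by linear constraints and $\mathrm{poly}(n,h,|\cA|)$ constraints of the form $f'\in\sigma'E$, with $E\in\cA$. The combinations in the second property can be computed in polynomial time from a point of this set.}

\paragraph{Construction.}
Fix a set $Z$ of at most two nodes outside $Y$. We make a \emph{copy} of each $E\in\cA$ for every ordering $(v,v')$ of its ends, every position $p=1,\dots,h$, and every pair of signs $s,s'\in\{\pm1\}$. The copy has \emph{tail} $(v,p-1,s)$ and \emph{head} $(v',p,s')$. Its variables $(f',\sigma')$ satisfy
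\[
\sigma'\ge0,\qquad f'\in\sigma'E,\qquad s\,(\partial f')_v\le0,\qquad s'(\partial f')_{v'}\ge0.
\]
For each triple $(v,p,s)$ with $v\notin Y\cup Z$, we require that the entries at $v$ of the copies with this head or tail add up to zero. For $v\in Z$, we require only that the entries at $v$ of all copies add up to zero. We take a separate system of this kind for each $Z$, and let $\cL(\cA,h,Y)$ be the set of possible sums of the pairs $(f',\sigma')$ over all copies in all the systems.

\paragraph{First property.}
Delete the rows in $Y$ and decompose the combination into circuits. Since $\cL$ is a convex cone, it suffices to treat one circuit. Use the system for its set $Z$, and place the terms of each thread in positions $1,2,\dots$, oriented along the thread. At an interior node, the entries of the two adjacent terms cancel, and we give the node the sign of the entry of the earlier term. At each outer end of a thread, either the entry is zero or the node is in $Y\cup Z$, and we choose a sign that agrees with the entry. All constraints then hold.

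\paragraph{Second property.}
It suffices to treat one system. Copies with $\sigma'=0$ have $f'=0$, and every other copy is a term with weight $\sigma'$ and link $f'/\sigma'$. Start from any such copy. If its head node is outside $Y\cup Z$ and its entry there is nonzero, the sign and conservation constraints give another copy with that tail and an entry of the opposite sign. Continue forward in this way for as long as possible, and likewise backward. Positions increase along the resulting path, so it has at most $h$ copies.

Choose positive weights on the path that make the entries cancel at each of its interior triples. Subtract the largest multiple of these weights that leaves all weights nonnegative. The remainder satisfies the constraints at the triples and has fewer terms. Repeating, we decompose the solution into paths, each balanced outside $Y\cup Z$.

The net flows of the paths at $Z$ add up to zero. Form the matrix with one column per path and one row per node of $Z$, and decompose the all-ones vector into circuits. The matrix has at most two rows, so each circuit uses at most three paths. It is thus a combination with at most $3h$ terms that is balanced outside $Y$. \hfill$\square$

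\section{A hierarchy of aggregate edges}\label{sec:hierarchy}
In this section, we recover a logarithmic fraction of the utility of any flow that pays few fees.

\paragraph{Proposition 3.}
\emph{Given a two-node network, an integer $1\le K\le m$, a number $B>0$, and $0<\eps\le1$, we can find, in expected time $m^{O(\log(2/\eps))}$, a set $P$ of paid edges such that
\[
q(P)\le\tilde O(K^{1+\eps})B,\qquad W(P)\ge W(P^\star)/\kappa
\]
for every set $P^\star$ of paid edges with $|P^\star|\le K$ and $q(P^\star)\le B$. Here $\kappa=O(\log(2/\eps)\log m)$.}

\paragraph{High level outline.}
Suppose each edge of $P^\star$ has fee $B/K$. Splitting at the ends of these edges turns the free part of the flow into about $K^2$ links. The whole flow then consists of about $K^2$ circuits, each of which may cost $B$. Paying for the circuits one at a time would cost $K^2B$.

Instead, we cut the circuits at a random $1/\rho$ fraction of the ends. Each piece costs about $\rho B/K$, so $K^2$ pieces cost only $\rho KB$. Pieces with the same ends merge into one aggregate edge, which leaves $(K/\rho)^2$ links, and we repeat. The number of links falls quadratically in $\rho$ while the price of a piece rises linearly, so later levels cost no more than the first.

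The algorithm does not know $P^\star$. It keeps an aggregate edge for every pair of nodes, and it charges the price of a piece as rent for each unit of mass. We will see that this linear charge is enough to pay for the rounding.

\subsection{Definition}
\paragraph{Parameters.}
Let $r$ be the least multiple of $12$ with $r\ge10^4\log(2K)$ and $r^{11}\ge(4K)^\eps$. Set
\[
\rho_{-1}=\rho_0=1,\qquad \rho_{j+1}=r^{\lceil3(4/3)^j\rceil}\rho_j\quad(j\ge0).
\]
For all $j\ge0$, we have
\begin{equation}\label{eq:rho}
\frac{\rho_{j+1}}{\rho_j}\ge r\,\frac{\rho_j}{\rho_{j-1}},\qquad \rho_{j+1}\le r^{11}\rho_{j-1}^2.
\end{equation}
Both are clear for $j=0$. For $j\ge1$, the first holds because consecutive values of $3(4/3)^j$ differ by at least one. For the second, $\log_r\rho_{j-1}\ge9(4/3)^{j-1}-9$, while $\log_r(\rho_{j+1}/\rho_{j-1})\le7(4/3)^{j-1}+2$.

Let $J\ge2$ be the least index with $\rho_{J-1}>4K$. The lower bound on $\log_r\rho_{j-1}$ just given shows that $J=O(\log(2/\eps))$. Finally, set
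\[
b_j=\frac{\rho_jB}{K},\qquad h_j=\frac{\rho_{j+1}}{12\rho_j},\qquad \bar c=48Jr^{11}KB.
\]
Then $h_j$ is an integer and $b_{j+1}=12h_jb_j$. By~\eqref{eq:rho}, $\rho_J\le16r^{11}K^2$, so $b_J\le16r^{11}KB$ and each $h_j$ with $j<J$ is polynomial in $K$.

\paragraph{The levels.}
For a paid edge $i$, let $E_i$ be the set of loaded flows with no rent, load at most one on $i$, and no load elsewhere. For each set $Y$ of at most two nodes, let $\cG_0(Y)$ be the set of loaded flows with no rent, no load on paid edges, load at most one on each free edge, and net flow supported on $Y$. For $j=0,\dots,J-1$, define
\begin{align*}
\cA_j&=\{\cG_j(Y)\mid |Y|\le2\}\cup\{E_i\mid 0<q_i\le b_j\},\\
\cG_{j+1}(Y)&=\{g=f+\sigma b_{j+1}e_c\mid (f,\sigma)\in\cL(\cA_j,h_j,Y),\ \|\ell(g)\|_\infty\le1,\ c(g)\le\bar c\}.
\end{align*}
The ends of $\cG_j(Y)$ are any two nodes that include $Y$. Each $\cG_j(Y)$ is convex and contains zero. It is also compact, because the bound on the rent bounds the mass, and hence all variables in its description.

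A constraint $f'\in\sigma'\cG_j(Y)$ is obtained from the description of $\cG_j(Y)$ by multiplying its bounds by $\sigma'$. By Lemma~2, each level multiplies the size of the description by a polynomial in $m$. Thus
\begin{equation}\label{eq:relaxation}
\begin{aligned}
&\text{maximize} && t(g)\\
&\text{subject to} && g\in\cG_J(\varnothing)
\end{aligned}
\end{equation}
is a convex program of size $m^{O(J)}$.

\subsection{Representation}\label{sec:representation}
We first show that~\eqref{eq:relaxation} is a relaxation: \emph{if $|P^\star|\le K$ and $q(P^\star)\le B$, then its optimal value is at least $W(P^\star)$.}

Take a circulation that attains $W(P^\star)$. View it as a loaded flow $f^\star$ with no rent, with load one on $P^\star$ and on the free edges, and with load zero elsewhere. Let $f_i$ be its part on edge $i$. Define
\[
K_j=\frac{4K}{\rho_{j-1}},\qquad P_0=P^\star,\qquad P_j=\{i\in P^\star\mid q_i>b_{j-1}\}\quad(j\ge1).
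\]
Then $|P_j|\le K_j/4$. By the choice of $J$, we have $K_j\ge1$ for $j<J$, while $K_J<1$.

\paragraph{Invariant.}
For $j=0,\dots,J$, we construct a set $X_j$ of at most $K_j$ nodes that contains the ends of all edges in $P_j$. We also construct links $g_Y\in\cG_j(Y)$, one for each $Y\subseteq X_j$ with $|Y|\le2$, such that
\begin{equation}\label{eq:invariant}
\sum_Yg_Y+\sum_{i\in P_j}f_i=f^\star+c_je_c,\qquad 0\le c_j\le\sum_{p=0}^{j-1}3K_p^2b_{p+1}.
\end{equation}
By~\eqref{eq:rho},
\[
3K_p^2b_{p+1}=48KB\,\frac{\rho_{p+1}}{\rho_{p-1}^2}\le48r^{11}KB,
\]
so the bound in~\eqref{eq:invariant} never exceeds $\bar c$. At $j=J$, both $X_J$ and $P_J$ are empty. Then~\eqref{eq:invariant} says that $f^\star+c_Je_c\in\cG_J(\varnothing)$, which is the claim.

\paragraph{Base case.}
Let $X_0$ be the set of ends of $P^\star$. The links $f_i$ of the free edges, with unit weights, form a combination that is balanced outside $X_0$. Split it as in \S\ref{sec:circuits}, and let $g_Y$ be the total sum of the parts assigned to $Y$. The loads of $g_Y$ are at most those of $f^\star$, so $g_Y\in\cG_0(Y)$.

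\paragraph{Choosing the next nodes.}
Suppose the invariant holds for some $j<J$. The left side of~\eqref{eq:invariant} is a combination with unit weights and zero net flow. Its number of terms is
\[
N\le1+K_j^2+K_j/4\le3K_j^2.
\]
Decompose it into at most $N$ circuits, and these into threads. Set
\[
\pi=\frac{\rho_{j-1}}{4\rho_j},\qquad w=\left\lceil\frac{10\log(2K)}{\pi}\right\rceil.
\]
Divide the interior nodes of each thread into consecutive \emph{blocks} of $w$ nodes, leaving fewer than $w$ over at the end. Each block consists of $w$ distinct nodes of $X_j$, and there are at most $NK_j\le192K^3$ blocks.

Sample each node of $X_j$ independently with probability $\pi$. The probability that some block is missed is at most $192K^3(2K)^{-10}<1/4$. By Markov's inequality, the sample has at most $2\pi K_j=K_{j+1}/2$ nodes with probability at least $1/2$. Some set of at most $K_{j+1}/2$ nodes therefore meets every block. Let $X_{j+1}$ be this set together with the ends of the edges in $P_{j+1}$. It has at most $K_{j+1}$ nodes.

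\paragraph{Cutting the circuits.}
Delete $X_{j+1}$ from the incidence graph of each circuit. Any $2w-1$ consecutive interior nodes of a thread contain a block, so the threads break into stretches of at most $2w$ columns. By~\eqref{eq:special}, a connected component of what remains contains at most six stretches. Its number of columns is therefore at most
\[
12w\le504\log(2K)\frac{\rho_j}{\rho_{j-1}}\le\frac r{12}\,\frac{\rho_j}{\rho_{j-1}}\le h_j,
\]
where the last step uses~\eqref{eq:rho}. Each component, with the weights of its circuit, is balanced outside $X_{j+1}$. Indeed, all columns of the circuit that touch an undeleted node lie in the same component.

A column $f_i$ with $i\in P_{j+1}$ has both ends in $X_{j+1}$, so it is a component by itself. We set these components aside; their total sum is $\sum_{i\in P_{j+1}}f_i$. Every other column is some $g_Y\in\cG_j(Y)$, or some $f_i\in E_i$ with $q_i\le b_j$. The other components are thus combinations from $\cA_j$.

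\paragraph{Merging the pieces.}
Split each of these components into combinations that are balanced outside sets $Y\subseteq X_{j+1}$ with $|Y|\le2$. Each has at most $h_j$ terms. Let $(F_Y,\sigma_Y)$ be the total sum and total mass of those assigned to $Y$. By Lemma~2, this pair lies in $\cL(\cA_j,h_j,Y)$.

Define $g_Y'=F_Y+\sigma_Yb_{j+1}e_c$. Since $\sum_Y\sigma_Y\le N$, these links satisfy~\eqref{eq:invariant} with $j+1$ in place of $j$. Loads and rents are nonnegative, so this identity shows that each $g'_Y$ has loads at most one and rent at most $\bar c$. Hence $g_Y'\in\cG_{j+1}(Y)$, which completes the induction. \hfill$\square$

\subsection{Rounding}\label{sec:rounding}
A solution of~\eqref{eq:relaxation} may put a small load on very many paid edges. We now replace it with a sparse one that has exactly the same net flow and utility.

\paragraph{The procedure.}
The procedure takes a weight $0<\sigma\le1$ and a link $g$ \emph{of level $j$}, meaning a point of some $\cG_j(Y)$ or of some $E_i$ with $q_i\le b_j$. It returns a random loaded flow. If $g$ is given as a point of $\cG_0(Y)$ or of $E_i$, it returns $\sigma g$.

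Otherwise, $g\in\cG_{j+1}(Y)$ for some $j\ge0$. By Lemma~2, we can write
\[
g=M\Big(\sum_p\omega_pF_p+b_{j+1}e_c\Big),
\]
where $M$ is the total mass and $\omega$ is a probability vector. Each $F_p$ is the sum of a combination from $\cA_j$ that has mass one, has at most $3h_j$ terms, and is balanced outside $Y$. (If $M=0$, then $g=0$ and we return zero.)

Consider the polytope of probability vectors $\omega'$ for which $\sum_p\omega'_pF_p$ has the same net flow and utility as $\sum_p\omega_pF_p$. It is defined by at most four equations: one for each node of $Y$, one for the utility, and one for the normalization. Each of its vertices therefore has at most four nonzero entries. By the constructive form of Carath\'eodory's theorem, we can sample a random vertex with mean $\omega$.

Draw $D=\lceil\sigma M\rceil$ such vertices independently. Each \emph{draw} $\omega'$ gives the combination
\[
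\frac{\sigma M}{D}\sum_p\omega_p'F_p
\]
of links of level $j$. It has at most $12h_j$ terms and mass at most one. Apply the procedure independently to every term of every draw, and return the sum of the results.

By induction, the output always has the same net flow and utility as $\sigma g$. Also, the expected total of the $D$ draws is
\begin{equation}\label{eq:mean}
\sigma(g-Mb_{j+1}e_c).
\end{equation}
Since $M\le\bar c/b_{j+1}$ is polynomial in $m$, the procedure runs in time $m^{O(J)}$.

\paragraph{Fees.}
We claim that, for a link $g$ of level $j$, the paid edges with positive load in the output have expected total fee at most
\begin{equation}\label{eq:fee}
\sigma c(g)+b_j.
\end{equation}
This is clear in the cases where the procedure returns $\sigma g$. For $g\in\cG_{j+1}(Y)$, apply~\eqref{eq:fee} to each of the at most $12h_jD$ terms. By~\eqref{eq:mean}, the expected fee is at most
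\[
\sigma\big(c(g)-Mb_{j+1}\big)+12h_jb_jD=\sigma c(g)+(D-\sigma M)b_{j+1}\le\sigma c(g)+b_{j+1},
\]
as claimed. In words, the rent pays for every draw except the last.

\paragraph{Loads.}
Fix an edge $i$ and let $L$ be its load in the output. Define $\theta_0=1/(2J)$ and $\theta_{j+1}=\exp(\theta_j)-1$. We claim that, for a link $g$ of level $j$,
\begin{equation}\label{eq:moment}
\Expect\exp(\theta_0L)\le\exp\big(\theta_j\sigma\ell_i(g)\big).
\end{equation}
If the procedure returns $\sigma g$, this holds because $\theta_0\le\theta_j$.

For $g\in\cG_{j+1}(Y)$, consider a single draw. Let $L_1$ be its load on edge $i$, and let $L_2$ be the load after its terms are rounded. Every link in $\cA_j$ has loads at most one and the draw has mass at most one, so $0\le L_1\le1$. Given the draw, its terms are rounded independently. Applying~\eqref{eq:moment} to each term, and then using convexity of the exponential on $[0,1]$,
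\[
\Expect\exp(\theta_0L_2)\le\Expect\exp(\theta_jL_1)\le1+\theta_{j+1}\Expect L_1\le\exp(\theta_{j+1}\Expect L_1).
\]
Multiplying over the $D$ independent draws and using~\eqref{eq:mean} proves~\eqref{eq:moment} at level $j+1$.

For $0<\theta\le1$, we have $\exp(\theta)-1\le\theta+\theta^2$ and $1/(\theta+\theta^2)\ge1/\theta-1$. By induction, $1/\theta_j\ge2J-j$ for $j\le J$. In particular, $\theta_J\le1$.

\paragraph{Proof of Proposition 3.}
Solve~\eqref{eq:relaxation} and round its solution with $\sigma=1$. By \S\ref{sec:representation}, the output has zero net flow and utility at least $W(P^\star)$. Let $P$ be the set of paid edges on which it has positive load, and set
\[
\kappa=2J(1+\log(4m)).
\]
By~\eqref{eq:moment}, a given load exceeds $\kappa$ with probability at most $\exp(1-\theta_0\kappa)=1/(4m)$. By~\eqref{eq:fee} and Markov's inequality,
\[
q(P)\le2(\bar c+b_J)\le128Jr^{11}KB
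\]
with probability at least $1/2$. With probability at least $1/4$, then, this bound holds and all loads are at most $\kappa$. We can check both conditions, so we repeat the rounding until they hold. Dividing the flow by $\kappa$ shows that $W(P)\ge W(P^\star)/\kappa$. Finally, $r^{11}=O(K^\eps+\log^{11}(2K))$, which gives the stated bound on $q(P)$. \hfill$\square$

\section{The algorithm}\label{sec:algorithm}
We now prove Theorem~1. A flow can pay only a few large fees, so Proposition~3 takes care of those. Small fees are relaxed, and then rounded by the Shapley--Folkman argument.

The algorithm makes one \emph{run} for every choice of
\[
\hat B\in\{2^aq_i\mid q_i>0,\ a=0,\dots,\lceil\log_2m\rceil\},\qquad K\in\{1,\dots,m\},\qquad \tau\in\{0,\hat B/K\}.
\]
Each run produces several candidate sets $S$ of paid edges. The algorithm returns an optimal flow for the candidate with the largest value of $W(S)-q(S)$.

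\subsection{A single run}
\paragraph{Relaxing small fees.}
Call an edge \emph{cheap} if $q_i\le\tau$ and \emph{expensive} otherwise. Replace each cheap edge with the free edge
\[
\bar C_i=\{\lambda(z-q_ie_t)\mid z\in C_i,\ 0\le\lambda\le1\}.
\]
This is the convex hull used in~\cite[\S5.2]{DA24}, with the fee folded into the utility. It is compact and convex, contains zero, and has the same ends as $C_i$, so we still have a two-node network. For a set $H$ of expensive edges, let $\Phi(H)$ be the function $W$ of this new network.

\paragraph{Buying expensive edges.}
Start with $H=\varnothing$. In each \emph{round}, compute a circulation $z$ that attains $\Phi(H)$ and form the following \emph{residual network}. A cheap edge becomes the free edge $\bar C_i-z_i$, an edge in $H$ becomes the free edge $C_i-z_i$, and the other expensive edges are unchanged. All these sets contain zero and keep their ends, and their flow cones are described by those of the $C_i$ and linear constraints.

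Apply Proposition~3 to the residual network with parameters $K$ and $\hat B$, and add the resulting set $P$ to $H$. We perform $\lceil\kappa\log(2+2W_{\max}/\hat B)\rceil$ rounds.

\paragraph{Rounding cheap edges.}
Before the first round and after each round, we produce a candidate. Take a circulation that attains $\Phi(H)$, and write its flow on each cheap edge as $\lambda_i(z_i'-q_ie_t)$, with $z_i'\in C_i$. Holding the $z'_i$ fixed, maximize $\sum_i\lambda_i(t(z_i')-q_i)$ over $0\le\lambda_i\le1$, subject to leaving $\sum_i\lambda_i\partial z_i'$ unchanged. This linear program has $n$ equations, so it has a solution with at most $n$ fractional entries.

Let $S$ consist of $H$ and the cheap paid edges with $\lambda_i>0$. Since $\lambda_iz_i'\in C_i$, the flows are allowable in the original network. Each fractional edge pays at most $\tau$ more than it did in the relaxation, so
\begin{equation}\label{eq:sf}
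W(S)-q(S)\ge\Phi(H)-q(H)-n\tau.
\end{equation}

\subsection{Analysis}
Fix a feasible flow with utility $G\ge0$ and fee $B>0$ that uses $k$ paid edges. Since $B$ lies between the largest of these fees and $m$ times that fee, one of the choices satisfies $B\le\hat B<2B$. Let $H^\star$ be the set of expensive edges that the flow uses. Taking $\lambda_i=1$ on the cheap edges that it uses shows that $\Phi(H^\star)\ge G-B$.

\paragraph{Progress.}
Consider a run with $|H^\star|\le K$, and let $z^\star$ attain $\Phi(H^\star)$. In any round, $z^\star-z$ is a circulation in the residual network. It has utility at least $G-B-\Phi(H)$, and its paid edges lie in $H^\star\setminus H$. Conversely, adding a residual circulation to $z$ gives a circulation in the relaxed network. Proposition~3 therefore gives
\[
G-B-\Phi(H\cup P)\le(1-1/\kappa)\big(G-B-\Phi(H)\big).
\]
Initially, $G-B-\Phi(\varnothing)\le G$. After $\lceil\kappa\Lambda\rceil$ rounds, this gap is at most $G\exp(-\Lambda)\le B$. The run has at least this many rounds, since $G\le W_{\max}$ and $\hat B<2B$. By~\eqref{eq:sf}, the candidate at that point satisfies
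\begin{equation}\label{eq:final}
W(S)-q(S)\ge G-\tilde O(K^{1+\eps}\Lambda)B-n\tau.
\end{equation}

\paragraph{Choosing the run.}
With $\tau=0$ and $K=k$, we have $|H^\star|=K$, and~\eqref{eq:final} gives $\alpha=\tilde O(k^{1+\eps}\Lambda)$.

With $\tau=\hat B/K$, we always have $|H^\star|<K$. For $K=1$, the set $H^\star$ is empty, so the first candidate has value at least $G-B-n\hat B$. This gives $\alpha\le2n+1$, which also proves the square root bound when $\Lambda\ge n$. When $\Lambda<n$, take $K=\lceil\sqrt{n/\Lambda}\,\rceil$. Then~\eqref{eq:final} gives
\[
\alpha=\tilde O(K^{1+\eps}\Lambda)+\frac{2n}K=\tilde O\big(n^{1/2+\eps}\Lambda^{1/2}\big).
\]

The first candidate of a run with $\tau=0$ is the empty set, which covers flows with no fee. There are polynomially many runs, and each has $\tilde O(\log(2+W_{\max}/q_{\min}))$ rounds. This completes the proof of Theorem~1. \hfill$\square$

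\section{Lower bounds}\label{sec:lower}

\subsection{General utilities}
Theorem~1 assumes that $U$ is separable. A general $U$ acts as a single free edge incident to all nodes, and one such edge is enough to make the Shapley--Folkman factor nearly optimal. The proof hides a random set from the algorithm, as in~\cite{SF11}.

\paragraph{Proposition 4.}
\emph{Let $n$ be even and $1\le k\le n/2$. Consider a randomized algorithm that accesses a concave nondecreasing $U$ through at most $Q$ queries for a value and a supergradient. There is an instance with $n$ one-node edges, having a flow with utility $G=n$ and fee $B=k$, on which the algorithm's objective value is at most $G-(n/2k)B$ with probability at least $1-(Q+1)2^{-k}$.}

\medskip
Taking $k=\lceil\log_2(2Q+2)\rceil$ shows that polynomially many queries cannot achieve $\alpha=o(n/\log n)$, even though $k$ and $\Lambda$ are both logarithmic. The bound $\alpha\le2n+1$ does hold for general $U$, since its proof in section~\ref{sec:algorithm} does not use the two-node assumption.

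\paragraph{Proof.}
Give each node a source with $T_i=[0,1]$, $V_i=0$, and $q_i=1$. For a uniformly random set $S$ of $k$ nodes, let
\[
U_S(y)=n\min\Big\{1,\ \min_{|X|=n/2,\ X\cap S\ne\varnothing}\ \sum_{j\in X}y_j\Big\}.
\]
This function is concave and nondecreasing, and using the sources in $S$ gives utility $n$ for a fee of $k$. Let $U_0$ be the same function without the condition $X\cap S\ne\varnothing$.

For a query $y$, let $X(y)$ index its $n/2$ smallest entries, with ties broken by index. If $X(y)$ meets $S$, then $U_S(y)=U_0(y)$, and the supergradient of $U_0$ determined by $X(y)$ is also one of $U_S$. We let the oracle give that answer. A fixed set of $n/2$ nodes misses $S$ with probability at most $2^{-k}$. With probability at least $1-Q2^{-k}$, the algorithm therefore behaves as it does on $U_0$.

Let $Y$ be the set of sources that it uses on $U_0$, which is independent of $S$. If $|Y|>n/2$, its objective value is less than $n/2$. Otherwise, $S\subseteq Y$ with probability at most $2^{-k}$. If $S\not\subseteq Y$, some set of $n/2$ nodes avoids $Y$ and meets $S$, so the utility is zero. Averaging over $S$ gives the required instance. \hfill$\square$

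\subsection{The dependence on the number of fees}
We use the following form of the dense versus random conjecture (see~\cite{CDM17}). Fix constants $0<\beta<\gamma<1$ and $0<\zeta<1/2$, and let $k=\lfloor N^\zeta\rfloor$. The conjecture is that no polynomial-time algorithm distinguishes the random graph on $N$ vertices with edge probability $N^{\gamma-1}$ from graphs in which some $k$ vertices span at least $k^{1+\beta}$ edges.

\paragraph{Proposition 5.}
\emph{Under this conjecture, for no $0<\delta<1$ and no constant $c$ can a polynomial-time algorithm guarantee $\alpha=\tilde O(k^{1-\delta}\Lambda^c)$ on two-node networks.}

\paragraph{Proof.}
Take $\gamma=1-\delta/4$, $\beta=1-\delta/2$, $\zeta=\delta/32$, and $F=\lceil k^{1+\beta}\rceil$. Given a graph, create a sink and two nodes $v',v''$ for each vertex $v$. Add a source at $v'$ and a lossless edge from $v''$ to the sink, each with capacity $N$ and fee one. For each ordered pair of adjacent vertices $u,v$, add a free lossless edge from $u'$ to $v''$ with capacity one. Net flows must be nonnegative, and the utility is $N\min\{y_{\rm sink},F\}$.

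If some $k$ vertices span $F$ edges, then $2k$ paid edges attain the maximum utility $NF$, and $\Lambda=O(\log N)$. The algorithm then pays at most $s=\tilde O(k^{2-\delta})$ fees and delivers at least $F-s/N\ge F-1$. This exhibits at most $s$ vertices that span at least $(F-1)/2$ edges.

In the random graph, the probability that some set of $s'\le N^{\delta/16}$ vertices spans $16s'/\delta$ or more edges is at most
\[
N^{s'}\big(s'^2N^{-\delta/4}\big)^{16s'/\delta}\le N^{-s'}.
\]
For large $N$, we have $s\le k^2\le N^{\delta/16}$ and $16s/\delta<(F-1)/2$. With high probability, no such set of vertices exists in the random graph, so the algorithm distinguishes the two cases. \hfill$\square$

\section{Conclusion}
We have shown that the factor $n$ lost by rounding the convex relaxation is not inherent in convex flows with fixed fees. For two-node networks, with any concave gains and utilities, it can be replaced by nearly $\sqrt n$, or by nearly the number of fees that the optimal flow pays. The improvement comes from splitting flows into two-node aggregate edges and merging them again. Some structure of this kind is necessary, since for a general utility given by an oracle the Shapley--Folkman factor is optimal up to a logarithm.

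\paragraph{Future work.}
We do not know whether the exponent $1/2$ is optimal; our lower bound for two-node networks is tight only in $k$, and it is conditional. We also do not know whether the dependence on $\Lambda$ can be removed, which would allow a demand to be met exactly. Finally, the constants and the size of the hierarchy make the algorithm impractical as stated. It would be interesting to see whether one or two levels, with aggregate edges generated as needed, are useful in practice.

\begin{thebibliography}{HKKN11}
\bibitem[AE76]{AE76} J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Mathematics of Operations Research}, 1976.
\bibitem[AMO93]{AMO93} R. Ahuja, T. Magnanti, and J. Orlin. \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.
\bibitem[CCKK10]{CCKK10} D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. arXiv:1009.5734, 2010.
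\bibitem[CDM17]{CDM17} E. Chlamt\'a\v{c}, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. \emph{SODA}, 2017.
\bibitem[CFLP00]{CFLP00} R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA}, 2000.
\bibitem[Cha+99]{Cha99} M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. \emph{Journal of Algorithms}, 1999.
\bibitem[DA24]{DA24} T. Diamandis and G. Angeris. The convex geometry of network flows. arXiv:2408.12761, 2024.
\bibitem[DAE24]{DAE24} T. Diamandis, G. Angeris, and A. Edelman. Convex network flows. arXiv:2404.00765, 2024.
\bibitem[EKS05]{EKS05} G. Even, G. Kortsarz, and W. Slany. On network design problems: fixed cost flows and the covering Steiner problem. \emph{ACM Transactions on Algorithms}, 2005.
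\bibitem[ELS26]{ELS26} C. Escudero, F. Lara, and M. Sama. Optimal routing across constant function market makers with gas fees. arXiv:2603.02844, 2026.
\bibitem[GKR00]{GKR00} N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. \emph{Journal of Algorithms}, 2000.
\bibitem[Guo+22]{Guo22} X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian. On approximating degree-bounded network design problems. \emph{Algorithmica}, 2022.
\bibitem[HKKN11]{HKKN11} M. Hajiaghayi, R. Khandekar, G. Kortsarz, and Z. Nutov. Combinatorial algorithms for capacitated network design. arXiv:1108.1176, 2011.
\bibitem[Kru+99]{Kru99} S. Krumke, H. Noltemeier, S. Schwarz, H.-C. Wirth, and R. Ravi. Flow improvement and network flows with fixed costs. \emph{Operations Research Proceedings 1998}, 1999.
\bibitem[SF11]{SF11} Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing}, 2011.
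\bibitem[Sho81]{Sho81} R. Shostak. Deciding linear inequalities by computing loop residues. \emph{Journal of the ACM}, 1981.
\bibitem[UB16]{UB16} M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. \emph{Computational Optimization and Applications}, 2016.
\bibitem[UY91]{UY91} J. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. \emph{SIAM Journal on Computing}, 1991.
\bibitem[XM26]{XM26} W. Xi and C. Moallemi. Quantifying sub-optimality in routing for automated market makers. arXiv:2607.20762, 2026.
\end{thebibliography}

\end{document}
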